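\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\title{Sketch-and-Precondition for $p$-Norm Regression:\\ A Tight Query Trade-off for $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For a tall matrix $A\in\R^{n\times d}$ and fixed $2<p<\infty$, we study $\min\norm{Ax-b}_p$ in a query model for sketch-and-precondition algorithms. An algorithm sees $A$ only through $Q$ products $Ax$ and $R$ products $A^\top y$, chosen adaptively; the latter include sampled rows and the rows of any sketch $SA$. All other computation is free. For $1\le Q\le d/2$ and $d^{p/2}\le n\le\mathrm{poly}(d)$, we show that the optimal trade-off, up to polylogarithmic factors in $Q$ and $R$, is
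\[
R=d+\frac{d^{p/2-1}}{Q^{2p-3}}.
\]
Our algorithm attains high accuracy, and the lower bound holds for randomized algorithms with approximation factor $2$. In this model, therefore, the input sparsity approach for $1<p\le2$ does not extend to $p>2$ with a sketch whose size is a polynomial independent of $p$. With sketches of total size $\Ot(d)$, polylogarithmically many products $Ax$ suffice exactly when $p\le4$, and the optimal number for larger $p$ is $\tilde\Theta(d^{(p-4)/(4p-6)})$.
\end{abstract}

\section{Introduction}

Given $A\in\R^{n\times d}$, $b\in\R^n$ and $p>1$, the $p$-norm regression problem is
\[
\min_{x\in\R^d}\norm{Ax-b}_p^p .
\]
We consider the tall setting $n\gg d$, and algorithms whose cost depends polylogarithmically on the relative error $\epsilon$.

For $p=2$ the problem can be solved in input sparsity time, $\Ot(\mathrm{nnz}(A)+\mathrm{poly}(d))$~\cite{CW13,NN13}. Bubeck, Cohen, Lee and Li~\cite{BCLL18} extended this to all $1<p<\infty$, with a polynomial whose degree grows with $\max\{p,p/(p-1)\}$. Ghadiri, Peng and Vempala~\cite{GPV21} sought a polynomial independent of $p$, and obtained $\Ot_p(\mathrm{nnz}(A)+d^4)$ for $1<p\le2$. Their algorithm samples $\Ot(d^3)$ rows, which Jambulapati, Lee, Liu and Sidford~\cite{JLLS24} reduced to $\Ot(d)$.

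The last two algorithms use \emph{sketch-and-precondition}. They compute the residual $Ax-b$, build a small model of the objective from rows of $A$, and solve the model to get a step. For $p>2$, this approach has needed either a sample of $d^{p/2}$ rows~\cite{BLM89,CP15,ABKS21} or polynomially many iterations~\cite{AKPS19,GPV21,JLS22}. To ask whether this is necessary, we count the two ways in which such algorithms use the matrix.

\begin{definition}
A \emph{right product} is a query $x\mapsto Ax$, and a \emph{left product} is a query $y\mapsto A^\top y$. A \emph{$(Q,R)$-algorithm} is given $n,d,p$ and $b$, and learns about $A$ only through at most $Q$ right products and $R$ left products. It may be adaptive and randomized. Answers are exact, and all other computation is free.
\end{definition}

Reading a row is one left product, and a sketch $SA$ with $r$ rows is $r$ left products. Thus $R$ is the total size of all samples and sketches, plus the number of gradients. Meanwhile $Q$ counts the vectors of length $n$, such as residuals, that are computed from $A$. The algorithms of~\cite{GPV21,JLLS24} have $Q=\Ot(1)$ and $R=\mathrm{poly}(d)$.

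This leaves two questions. (1) For $p>2$, can we have $Q=\Ot_p(1)$ with $R$ a polynomial in $d$ of degree independent of $p$? (2) What is the best trade-off between $Q$ and $R$? We answer the first negatively and settle the second up to polylogarithmic factors. The two main ingredients are the following.
\begin{enumerate}
\item An algorithm that sketches $A$ from both sides. The right sketch locates rows on which a step is large, and the left sketch handles the rest. The same sketches serve all iterations of an accelerated method.
\item A lower bound that hides a chain of weakly correlated rows in a Gaussian matrix. Each right product advances an algorithm by only logarithmically many links, even with a large adaptive sketch.
\end{enumerate}

\subsection{Results}

We write $\Ot_p$ to hide factors $C_p\log^{C_p}(n/\epsilon)$, where $C_p$ depends only on $p$. Table~\ref{tab} expresses earlier algorithms in our model and compares them with ours.

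\begin{table}[htb]
\centering
\begin{tabular}{llll}
\toprule
Range & Right products & Left products & Source\\
\midrule
$1<p\le2$ & $1$ & $d^3$, later $d$ & \cite{GPV21}, \cite{JLLS24}\\
$p>2$ & $1$ & $d^{p/2}$ & Lewis weight sampling and \cite{AKPS19}\\
$p>2$ & $d^{\frac{p-2}{3p-2}}$ & $d^{1+\frac{p-2}{3p-2}}$ & \cite{JLS22}\\
\midrule
$2<p\le4$ & $1$ & $d$ & this paper\\
$p>4$ & $1$ & $d^{p/2-1}$ & this paper\\
$p>4$ & $d^{\frac{p-4}{4p-6}}$ & $d$ & this paper\\
\bottomrule
\end{tabular}
\caption{Queries for high-accuracy regression, omitting $\Ot_p$. The last three rows lie on the optimal trade-off.}
\label{tab}
\end{table}

The best previous iteration bound in terms of $d$ is the following.

\begin{theorem}[Jambulapati, Liu, Sidford~\cite{JLS22}]\label{thm:jls}
For $p\ge2$, $p$-norm regression can be solved to high accuracy with $\Ot_p(d^{(p-2)/(3p-2)})$ linear systems in matrices $A^\top WA$, with $W$ positive and diagonal.
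\end{theorem}

Each such system can be solved to high accuracy with $\Ot(d)$ left products and $\Ot(1)$ right products, which gives the third row of the table. Our algorithm improves both counts in that row for every $p>2$.

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $2<p<\infty$. Let $A\in\R^{n\times d}$ have rank $d$, let $0<\epsilon<1$, and let $1\le Q\le d$ be an integer. There is a randomized algorithm that, with high probability, finds $\hat x$ with
\[
\norm{A\hat x-b}_p^p\le(1+\epsilon)\min_x\norm{Ax-b}_p^p
\]
using $\Ot_p(Q)$ right products and $\Ot_p\big(d+d^{p/2-1}/Q^{2p-3}\big)$ left products.
\end{theorem}

Our next theorem shows that the second term is necessary. Call $\hat x$ a \emph{$2$-approximation} if $\norm{A\hat x-b}_p\le2\min_x\norm{Ax-b}_p$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $2<p<\infty$, and let $Q\ge1$ and $R\ge d\ge2$ be integers with
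\begin{equation}\label{eq:hyp}
(dR)^{1/p}\,Q^{2-3/p}\le\frac{c_0\sqrt d}{\ln^4(dR)} .
\end{equation}
Then there is a distribution over instances of rank $d$, with at most $d^{p/2}$ rows, on which every $(Q,R)$-algorithm finds a $2$-approximation with probability at most $1/3$.
\end{theorem}

\begin{corollary}[The trade-off]\label{cor}
Fix $2<p<\infty$, and let $d\ge4$, $n\ge d^{p/2}$ and $1\le Q\le d/2$. If a $(Q,R)$-algorithm finds a $2$-approximation with probability at least $2/3$ on every $n\times d$ instance of rank $d$, then
\[
R\ge\frac{c_p}{\ln^{4p}d}\Big(d+\frac{d^{p/2-1}}{Q^{2p-3}}\Big),
\]
where $c_p>0$ depends only on $p$. For such $n$ and $Q$, Theorem~\ref{thm:upper} is therefore optimal up to polylogarithmic factors whenever $n$ and $1/\epsilon$ are polynomial in $d$.
\end{corollary}

\paragraph{Discussion of results.}
For any fixed $a\ge1$ and any $p>2a+2$, sketches of total size $d^a$ force polynomially many right products. This answers question (1). If $p>4$ and each iteration may use a new sketch of size $\Ot(d)$ and $\Ot(1)$ right products, as in Theorem~\ref{thm:jls}, then the optimal number of iterations is $\tilde\Theta_p(d^{(p-4)/(4p-4)})$.

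These are statements about queries. We claim no running time bound for our algorithm. The hard matrices are dense, and the lower bound does not exclude an input sparsity algorithm that uses the entries of $A$ in some other way.

Lower bounds on sampling, and on sketches that estimate $\norm{Ax}_p$~\cite{LWW21}, concern a single summary of $A$. They do not apply to an algorithm that returns to the matrix. Matrix-vector complexity has been studied for linear systems~\cite{DEM26} and for matrix games, where there are deterministic~\cite{KS24} and randomized~\cite{WF26} lower bounds and nearly matching algorithms~\cite{KOS26}. The two-sided bounds in those works charge left and right products equally. Here $R$ may be a large power of $d$, while $Q$ is below $d^{1/4}$. On the algorithmic side, the closest works are~\cite{CJJS24}, which uses sketches to sample rows inside a ball oracle, and~\cite{JKSW25}, which reuses samples across subproblems. We use both ideas.

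\section{Technical Overview}

\subsection{The algorithm}

Iterative refinement~\cite{AKPS19} reduces regression to minimizing a known quadratic plus $\norm{Ax}_p^p$ to a constant factor. After a change of basis given by Lewis-type weights, $\norm{Ax}_p^p$ is an average of terms $|\hat a_i^\top x|^p$ with $\norm{\hat a_i}_2=\Ot(\sqrt d)$, and the minimizer has norm $O(1)$. As in ball acceleration~\cite{CJJ20}, we reach it with $O(Q)$ steps of length $Q^{-3/2}$.

We compute each step $\Delta$ by a variant of the randomized Kaczmarz method~\cite{SV09}, which samples rows with weight about $|\hat a_i^\top\Delta|^{p-2}$. A Gaussian right sketch with $\Ot(Q)$ columns estimates every $\hat a_i^\top\Delta$ to within about $\sqrt d/Q^2$. Rows below this threshold are sampled from a left sketch, using exponential scaling~\cite{AKO11,A17} and CountSketch~\cite{CCF02}. For $p>4$, the size of such a sampler is governed by the largest entries it must find. The right sketch has removed those entries, and the resulting saving gives the exponent $2p-3$.

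We cannot afford new sketches for every step. Within a step, the sampled row is the exact winner of a race between exponential variables. The sketches only help to find the winner, so the iterates do not depend on them. Across steps, we solve each subproblem to high accuracy and round its solution, following the principle of~\cite{JKSW25}.

\subsection{The lower bound}

We hide Gaussian vectors $g_0,\dots,g_T$, with $T\approx Q$, in a chain in the style of Nemirovski~\cite{N94}. Link $t$ consists of a $\beta$ fraction of the rows, each shifted by $(g_{t-1}-g_t)/\sqrt{2k}$, where $k\approx Q$. The algorithm knows $g_0$, and every good solution is correlated with $g_T$. The shift is too weak for $Q$ right products to locate a row of a link, unless they are already correlated with one of its endpoints. Planted Gaussian instances have been used for lower bounds on moment sketches~\cite{ANPW13} and on adaptive matrix-vector queries~\cite{SER18}.

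The main difficulty is the left products. Given $g_{t-1}$, a sketch of size $R$ can test about $dR/k$ rows for membership in link $t$. Finding $k$ members would reveal a constant fraction of $g_t$, so a tight bound requires $\beta$ just below $k^2/(dR)$. At this density the algorithm does find many rows of the link, and uses them to attack the next one.

We show that this cascade dies out. We compare two instances that differ in one row, while averaging over the hidden direction of its link. The number of rows for which the two can be distinguished turns out to be \emph{linear} in the information that the algorithm has about that direction. This gives a linear recurrence between neighboring links, and its solution decays geometrically.

\section{Preliminaries}

The rows of $A$ are $a_i^\top$, and $\norm{\cdot}$ is the Euclidean or spectral norm. The orthogonal projection onto a subspace $X$ is $\Pi_X$. With high probability means with probability at least $1-n^{-a}$, for any desired constant $a$.

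\begin{lemma}[\cite{AKPS19}; see {\cite[Lemma 2.7]{JLS22}}]\label{lem:breg}
For $p\ge2$ and $r,w\in\R$,
\[
|r+w|^p-|r|^p-p|r|^{p-2}rw=\Theta_p\big(|r|^{p-2}w^2+|w|^p\big).
\]
\end{lemma}

The next lemma collects standard consequences of Gaussian subspace embeddings and random projection.

\begin{lemma}[See \cite{W14}]\label{lem:sketch}
Let $W\succeq0$ be a known diagonal matrix. With high probability, $\Ot(d)$ left products give $H$ with $H\preceq A^\top WA\preceq2H$. If $W\succ0$, then $O(\log n)$ further right products give all leverage scores of $W^{1/2}A$ within a constant factor. Also, $\Ot(d)$ left products give a constant factor approximation to $\min_x\norm{Ax-b}$.
\end{lemma}

For the lower bound we need a change of measure. Let $P$ and $P'$ be two laws for a sequence of observations of bounded length, where the past determines whether the sequence continues. Suppose that, given the past, the next observation is $N(\xi,\sigma^2I_r)$ under $P$ and $N(\xi',\sigma'^2I_r)$ under $P'$. The parameters may depend on the past. The \emph{discrepancy} $\cD$ is the sum, over all observations, of
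\[
\norm{\xi'-\xi}^2/\sigma^2+r(\sigma'/\sigma-1)^2 .
\]

\begin{lemma}\label{lem:change}
There is an absolute constant $c_1>0$ such that the following holds for $\gamma\ge1$ and $\kappa=c_1/\gamma^2$. If $F$ is a function of the observations with values in $[0,1]$, and $F$ is constant on $\{\cD>\kappa\}$, then $\E'F\le e\,\E F+2e^{-\gamma}$.
\end{lemma}
\begin{proof}
For $P=N(0,1)$ and $P'=N(\xi,1+\eta)$ with $|\gamma\eta|\le1/2$, a Gaussian integral gives
\[
\E'\Big(\frac{dP'}{dP}\Big)^\gamma=(1+\eta)^{-\gamma/2}(1-\gamma\eta)^{-1/2}\exp\Big(\frac{\gamma(\gamma+1)\xi^2}{2(1-\gamma\eta)}\Big)\le e^{O(\gamma^2)(\xi^2+\eta^2)} .
\]
Each term of $\cD$ is known before its observation is made. Stop just before the running sum would exceed $\kappa$, and let $\Lambda$ be the likelihood ratio at that time. Iterating the displayed bound gives $\E'\Lambda^\gamma\le e^{O(c_1)}\le2$, so $P'(\Lambda>e)\le2e^{-\gamma}$. Since $F$ is determined by the stopped sequence, $\E'[F;\Lambda\le e]\le e\,\E F$.
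\end{proof}

\section{Regression with Two Sketches}

In this section, all hidden constants may depend on $p$. We assume that $n$ is large in terms of $p$, since otherwise we can read every row.

\subsection{Normalizing the rows}

We begin with a version of the Lewis weight overestimates of~\cite{JLS22}. Losing a logarithm allows a short proof.

\begin{lemma}\label{lem:lewis}
With $\Ot(1)$ right products and $\Ot(d)$ left products, we can find, with high probability, a positive probability vector $\mu$, a number $1\le D=\Ot(d)$ and a change of basis in $\R^d$, after which the vectors $\hat a_i=\mu_i^{-1/p}a_i$ satisfy
\[
I\preceq\sum_i\mu_i\hat a_i\hat a_i^\top\preceq2I,\qquad\norm{\hat a_i}^2\le D .
\]
\end{lemma}
\begin{proof}
Start from $w_i=1/n$ and perform $\lceil\log_2n\rceil$ rounds. In each round, compute constant factor overestimates $\tilde\sigma_i$ of the leverage scores $\sigma_i$ of $W^{1/2-1/p}A$, and double each $w_i$ that is less than $\tilde\sigma_i$. A round adds $O(d)$ to $\norm w_1$. The ratio
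\[
\sigma_i/w_i=w_i^{-2/p}a_i^\top(A^\top W^{1-2/p}A)^{-1}a_i
\]
never increases. So at the end $\sigma_i\le w_i$, either because $w_i$ was left unchanged in some round or because $w_i\ge1$.

Put $\mu=w/\norm w_1$ and $M=\sum_i\mu_i\hat a_i\hat a_i^\top$. Then $\hat a_i^\top M^{-1}\hat a_i=\sigma_i/\mu_i\le\norm w_1$. Use Lemma~\ref{lem:sketch} to choose a basis in which $I\preceq M\preceq2I$, and take $D=2\norm w_1$.
\end{proof}

We work in this basis from now on. Since $\norm{Ax}_p^p=\sum_i\mu_i|\hat a_i^\top x|^p$, we have $\norm x\le\norm{Ax}_p\le\sqrt D\norm x$.

\subsection{Sampling rows in a small ball}

Set
\[
\varrho=Q^{1/p-3/2},\qquad\tau=\varrho\sqrt{D/Q},\qquad J=\lceil32D\varrho^2\rceil=\Ot(1+d/Q^2).
\]
For $\norm\Delta\le\varrho$, write $v_i=\hat a_i^\top\Delta$, $\pi_i=\max\{|v_i|,1\}^{p-2}$ and $\bar\pi=\sum_i\mu_i\pi_i$. Let $E_1,\dots,E_n$ be independent exponential variables of mean one. The \emph{winner} is the index that minimizes $E_i/(\mu_i\pi_i)$. It equals $i$ with probability $\mu_i\pi_i/\bar\pi$.

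\begin{lemma}\label{lem:sample}
Let $B=1+\varrho^2\tau^{p-4}$ if $p>4$ and $\tau>1$, and let $B=1$ otherwise. We can choose $\Ot(Q)$ random right products, independently of the $E_i$, and $\Ot(B)$ random left products, all without knowing $\Delta$, so that the following holds. For each fixed $\Delta$ with $\norm\Delta\le\varrho$, with high probability we can find the winner by reading $\Ot(1)$ more rows.
\end{lemma}
\begin{proof}
Let $\ell$ be a large multiple of $\log n$, and put $\theta_i=(E_i/(\ell\mu_i))^{1/(p-2)}$. The winner maximizes the score $\max\{|v_i|,1\}/\theta_i$. Let $r_0=\bar\pi^{1/(p-2)}\ge1$. The minimum of $E_i/(\mu_i\pi_i)$ is exponential with rate $\bar\pi$, so the winning score is at least $r_0$ with high probability. The expected number of scores that are at least $r_0/2$ is at most $2^{p-2}\ell$, so there are $O(\ell)$ of them with high probability.

It therefore suffices to estimate each $v_i/\theta_i$ within $1/8$. We then read the rows whose estimated score is within $1/4$ of the largest. These include the winner, and all have score at least $r_0/2$. There are three cases.

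\emph{Case 1: $\theta_i\le1$.} With high probability there are $O(\ell)$ such rows, and we read them.

\emph{Case 2: $\theta_i\ge\tau$.} Query $AG$, where $G$ has $r=O(Q\log n)$ columns and independent $N(0,1/r)$ entries. With high probability, for all $i$,
\[
|\hat a_i^\top GG^\top\Delta-v_i|\le\norm{\hat a_i}\norm\Delta/(8\sqrt Q)\le\tau/8 .
\]

\emph{Case 3: $1<\theta_i<\tau$.} Let $\chi_i=v_i/\theta_i$ on these rows and $\chi_i=0$ elsewhere. We have $\Pr[\theta_i\le y]\le\ell\mu_iy^{p-2}$ and $\sum_i\mu_iv_i^2\le2\varrho^2\le2$. Summing over dyadic ranges of $\theta_i$ gives $\E\norm\chi^2=\Ot(B)$. By a Chernoff bound, $\sum_i\min\{1,\chi_i^2\}\le B'$ with high probability, for some $B'=\Ot(B)$.

Hash the coordinates, with random signs, into a large constant times $B'$ buckets. With probability at least $0.9$, a given coordinate meets no other entry of magnitude at least $1$, and the remaining entries in its bucket sum to at most $1/8$ in magnitude, by Chebyshev's inequality. The median of $O(\log n)$ repetitions thus estimates every $\chi_i$ within $1/8$. Each bucket sum has the form $y^\top A\Delta$ with $y$ independent of $\Delta$, so it costs one left product.
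\end{proof}

A \emph{seed} consists of one matrix $G$ and $J$ independent copies of the exponential variables and hash functions, together with the answers to their products. If $p>4$ and $\tau>1$, then $D\varrho^2>1$ and
\[
J\varrho^2\tau^{p-4}=O\big(D^{p/2-1}\varrho^pQ^{2-p/2}\big)=O\big(D^{p/2-1}/Q^{2p-3}\big).
\]
So in every case a seed costs
\begin{equation}\label{eq:seed}
\Ot(Q)\text{ right products and }\Ot\big(d+d^{p/2-1}/Q^{2p-3}\big)\text{ left products.}
\end{equation}

\begin{lemma}\label{lem:kacz}
Let $\cK$ be a known compact convex subset of $\{\norm\Delta\le\varrho\}$, containing a point $\Delta^*$ with $\norm{A\Delta^*}_p\le1/8$. Given a seed independent of $\cK$, we can read $\Ot(J)$ rows and return $\Delta\in\cK$ such that $\norm{A\Delta}_p\le1$ with probability at least $1/3$.
\end{lemma}
\begin{proof}
Start anywhere in $\cK$ and take $J$ steps. In each step, find the winner $i$ for the next copy of the exponential variables, and replace $\Delta$ by the projection onto $\cK$ of
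\[
\Delta-\frac{|v_i|^{p-2}v_i}{D\pi_i}\,\hat a_i .
\]
Return the starting point of a uniformly random step.

Consider the process that always uses the true winner. Its current point is independent of $G$ and of the randomness for the current step. By Lemma~\ref{lem:sample} and a union bound, the algorithm follows this process with high probability.

Let $v_i^*=\hat a_i^\top\Delta^*$ and $V=\norm{A\Delta}_p$. Since $\norm{\hat a_i}^2\le D$ and $|v_i|^{p-2}\le\pi_i$, a step decreases $\norm{\Delta-\Delta^*}^2$ by at least $(|v_i|^p-2|v_i|^{p-1}|v_i^*|)/(D\pi_i)$. By H\"older's inequality, the expected decrease is at least
\[
\frac{V^p-V^{p-1}/4}{D\bar\pi},\qquad\text{where }1\le\bar\pi\le1+V^{p-2}.
\]
This is at least $3/(8D)$ if $V>1$, and it is always at least $-1/(16D)$. Let $\alpha$ be the probability that the returned point has $V>1$. The total decrease is at most $4\varrho^2$, so $3\alpha/8-1/16\le4D\varrho^2/J\le1/8$. Hence $\alpha\le1/2$.
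\end{proof}

\subsection{Solving the residual problem}

A \emph{residual function} has the form
\[
f(x)=g^\top x+x^\top Hx+\norm{Ax}_p^p ,
\]
with $g$ and $H\succeq0$ known. In this subsection we assume that $-1\le\min f\le-1/2$.

Let $N(x)=(x^\top Hx)^{1/2}+\norm{Ax}_p$. The inequalities $f(\pm x)\ge-1$ for $N(x)=1$ show that $|g^\top x|\le2N(x)$ for all $x$. Hence $f(x)=O(1)$ if and only if $N(x)=O(1)$, and on such sets $f$ is $O(1)$-Lipschitz with respect to $N$. We measure errors in the known norm $\norm x_*=(x^\top Hx+D\norm x^2)^{1/2}$, which is at least $N(x)/2$ and at least $\norm x$. Set $\lambda=Q^2$ and $\rho=Q^{-3/2}$.

\begin{lemma}\label{lem:ball}
Let $F(x)=f(x)+\frac\lambda2\norm{x-y}^2$, let $F(c)=O(1)$, and let $z^*$ minimize $F$ over the ball $\norm{x-c}\le\rho$. For any constant $a$, we can find $z$ with $\norm{z-z^*}_*\le n^{-a}$ with high probability. This uses $\Ot(1)$ seeds independent of $f,y,c$, and a further $\Ot(1)$ right products and $\Ot(1+d/Q^2)$ left products.
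\end{lemma}
\begin{proof}
Start from $z=c$. We show how to reduce the gap $\Gamma=F(z)-F(z^*)$ by a constant factor. Since $\norm{z-z^*}_*^2\le2D\Gamma$, it suffices to do this $O(\log n)$ times. We never increase $F$, so $N(z)$ and $N(z^*)$ are $O(1)$ throughout.

Compute $Az$ and the gradient of $\norm{Ax}_p^p$ at $z$. Write
\[
F(z+\Delta)-F(z)=m(\Delta)+\Psi(\Delta),
\]
where $\Psi$ is the error in the linearization of $\norm{Ax}_p^p$ at $z$. Then $m$ is a known convex function with $m(0)=0$. By Lemma~\ref{lem:breg},
\[
\Psi(\Delta)=\Theta\big(\Delta^\top H_z\Delta+\norm{A\Delta}_p^p\big),\qquad H_z=\sum_i\mu_i|\hat a_i^\top z|^{p-2}\hat a_i\hat a_i^\top .
\]
The weights $\mu_i|\hat a_i^\top z|^{p-2}$ are known and sum to $O(1)$. Sample $\Ot(1+D/\lambda)$ rows in proportion to them. By the matrix Chernoff bound, this gives $\tilde H_z\succeq0$ with $\tilde H_z+\lambda I$ within a factor $2$ of $H_z+\lambda I$.

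Let $\Delta^*=z^*-z$. Then $-m(\Delta^*)=\Gamma+\Psi(\Delta^*)$, which lies between $n^{-O(1)}$ and $O(1)$ unless we are done. We try all powers of two in this range, so we may assume that we have $\phi$ with $\phi/2\le-m(\Delta^*)\le\phi$. Strong convexity gives $\lambda\norm{\Delta^*}^2\le2\Gamma\le2\phi$. So for a large constant $C$ we have $\norm{A\Delta^*}_p^p\le C\phi$, and $\Delta^*$ belongs to
\[
\cK=\big\{\Delta:\ \norm{z+\Delta-c}\le\rho,\ \ m(\Delta)\le-\phi/2,\ \ \Delta^\top(\tilde H_z+\lambda I)\Delta\le C\phi\big\}.
\]
Put $\nu=8(C\phi)^{1/p}$. Every $\Delta\in\cK$ satisfies $\norm\Delta^p\le(2\rho)^{p-2}C\phi/\lambda\le(\varrho\nu)^p$. Thus Lemma~\ref{lem:kacz} applies to $\cK/\nu$. With probability at least $1/3$, it gives $\Delta\in\cK$ with $\norm{A\Delta}_p\le\nu$. For a small constant $\eta>0$,
\[
F(z+\eta\Delta)-F(z)\le-\eta\phi/2+O(\eta^2\phi)\le-\eta\Gamma/4 .
\]
Repeat $O(\log n)$ times for each $\phi$, always with a new seed. Evaluate each candidate with one right product, and keep the best of the candidates and $z$.
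\end{proof}

\begin{lemma}\label{lem:accel}
With high probability, we can find $x$ with $f(x)\le-1/4$ within the query bounds \eqref{eq:seed}.
\end{lemma}
\begin{proof}
Let $\delta=n^{-10}$. An \emph{ideal call} returns the exact minimizer $z^*$ of Lemma~\ref{lem:ball}, rounded to a cubic grid with a fresh uniformly random shift. The grid is taken in coordinates orthonormal for $\norm\cdot_*$, and its cells have diameter $\delta$. We first show that $O(Q)$ ideal calls suffice.

\textbf{The outer iteration.} We use the accelerated proximal point method~\cite{G92}. Let $\theta=1/Q$, and let all iterates with index $-1$ or $0$ be zero. Define
\[
y_t=\tilde x_t+(1-\theta)(\tilde x_t-\tilde x_{t-1}),\qquad
F_t(x)=f(x)+\tfrac\lambda2\norm{x-y_t}^2 .
\]
Let $x_{t+1}$ be the minimizer of $F_t$, and let $\tilde x_{t+1}$ be a point with $\norm{\tilde x_{t+1}-x_{t+1}}_*\le\delta$, computed below.

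For the analysis, let $x^*$ minimize $f$. Put $e_t=f(x_t)-f(x^*)$, $\rho_t=\norm{x_{t+1}-y_t}$ and $v_t=x_{t-1}+(x_t-x_{t-1})/\theta$. Define $\tilde v_t$ by $y_t=(1-\theta)x_t+\theta\tilde v_t$. Then $\norm{\tilde v_t-v_t}\le3Q\delta$ and $v_{t+1}=\tilde v_t+(x_{t+1}-y_t)/\theta$. As $\nabla f(x_{t+1})=\lambda(y_t-x_{t+1})$, convexity gives
\[
e_{t+1}-(1-\theta)e_t\le\nabla f(x_{t+1})^\top\big(x_{t+1}-y_t+\theta(\tilde v_t-x^*)\big).
\]
Since $\lambda\theta^2=1$, this rearranges to
\[
e_{t+1}+\tfrac\lambda2\rho_t^2+\tfrac12\norm{v_{t+1}-x^*}^2\le(1-\theta)e_t+\tfrac12\norm{\tilde v_t-x^*}^2 .
\]
We have $e_0\le1$ and $\norm{x^*}=O(1)$. Over $CQ$ iterations, for any constant $C$, the errors $\tilde v_t-v_t$ contribute $o(1)$ in total. Hence $e_t=O(1)$, $\sum_te_t=O(Q)$ and $\sum_t\rho_t^2=O(Q^{-2})$, with constants independent of $C$. For large $C$, some $e_t$ is at most $1/8$, and then $f(\tilde x_t)\le-1/4$. We find this iterate by evaluating $f$ at each $\tilde x_t$. The bound on $e_t$ also gives $N(y_t)=O(1)$.

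\textbf{Computing $\tilde x_{t+1}$.} Start from $c=y_t$, and repeatedly replace $c$ by the result of an ideal call for $F_t$ with center $c$. Stop when $c$ moves by at most $\rho/2$. At that point the minimizer over the ball is interior, so it equals $x_{t+1}$, and we take its rounding as $\tilde x_{t+1}$.

If the minimizer $z^*$ over a ball is $x_{t+1}$, we stop after at most one more call. Otherwise $\norm{z^*-c}=\rho$, and $\nabla F_t(z^*)$ is a positive multiple of $c-z^*$. By convexity $(c-z^*)^\top(x_{t+1}-z^*)\le0$, so
\[
\norm{z^*-x_{t+1}}^2\le\norm{c-x_{t+1}}^2-\rho^2 .
\]
Rounding changes this squared distance by $O(\delta)$. So there are $O(1+\rho_t^2/\rho^2)$ calls in iteration $t$, and $O(Q)$ in total. A call increases $F_t$ by at most $O(\lambda\delta)$, so every center has $F_t(c)=O(1)$.

\textbf{Reusing the seeds.} Draw $\Ot(1)$ seeds once. Implement every call by Lemma~\ref{lem:ball} with these same seeds, followed by rounding. The inputs to the ideal calls depend only on $f$ and the grid shifts, so they are independent of the seeds. With high probability,  Lemma~\ref{lem:ball} therefore succeeds on all of these inputs. If it does and $a$ is large, then with high probability each output rounds to the same grid point as $z^*$. By induction, the actual run equals the ideal one.

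Besides the seeds, the calls use $\Ot(Q)$ right products and $\Ot(Q+d/Q)=\Ot(d)$ left products.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Phi(x)=\norm{Ax-b}_p^p$. An approximate least squares solution has $\Phi(x)\le O(n^{p/2})\min\Phi$. It thus suffices to reduce $\Gamma=\Phi(x)-\min\Phi$ by a constant factor $O(\log(n/\epsilon))$ times.

Compute $Ax$ and $\nabla\Phi(x)$. By Lemmas~\ref{lem:breg} and~\ref{lem:sketch}, $\Ot(d)$ left products give $H\succeq0$ such that
\[
c\big(\Delta^\top H\Delta+\norm{A\Delta}_p^p\big)\le\Phi(x+\Delta)-\Phi(x)-\nabla\Phi(x)^\top\Delta\le C\big(\Delta^\top H\Delta+\norm{A\Delta}_p^p\big)
\]
for constants $0<c\le C$. Let $f$ be the residual function with this $H$ and $g=\nabla\Phi(x)/c$. For $\eta=c/C$,
\[
cf(\Delta)\le\Phi(x+\Delta)-\Phi(x),\qquad\Phi(x+\eta\Delta)-\Phi(x)\le\eta cf(\Delta).
\]
So $-\min f=\Theta(\Gamma)$, and any $\Delta$ with $f(\Delta)\le\frac14\min f$ gives the required step.

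Unless we are done, $\epsilon\Phi(x)/2\le\Gamma\le\Phi(x)$. Hence one of $O(\log(2/\epsilon))$ guesses $E$ satisfies $E/2\le-\min f\le E$. For that guess, $f(E^{1/p}\Delta)/E$ is a residual function to which Lemma~\ref{lem:accel} applies. Run the lemma for every guess, abandon any run that exceeds its query budget, and keep the best point.
\end{proof}

\section{The Lower Bound}

Notation from the previous section is not used here.

\subsection{The hard instance}

Assume \eqref{eq:hyp}. Let $C_1,\dots,C_4$ be large absolute constants, chosen in this order, with $c_0$ chosen last. Constants hidden by $O$ and $\lesssim$ do not depend on them. Set
\begin{gather*}
q=Q+1,\qquad L=\ln(dR),\qquad W=\lceil5L\rceil,\qquad T=qW,\qquad\zeta=C_1qL,\qquad k=C_2\zeta L^2,\\
s=k^{-1/2},\qquad\beta=\frac{k^2}{C_3L^3dR},\qquad n=\Big\lceil\frac{C_4T^2kL}{\beta}\Big\rceil,\qquad K=\beta n .
\end{gather*}
If $Q^3>dR$, the left side of \eqref{eq:hyp} would exceed $(dR)^{2/3}$. So $Q^3\le dR$, and \eqref{eq:hyp} gives $Q^2L^4\le c_0\sqrt d$. Consequently $Tk/\sqrt d$ is as small a constant as we wish. Since $n$ is a constant multiple of $qL^3dR$ up to rounding, we also have
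\begin{equation}\label{eq:params}
K\le k\sqrt d\le d,\qquad Kk\le dL,\qquad T\beta\le\tfrac1{100},\qquad dR\le n\le\min\{(dR)^2,d^{p/2}\}-1 .
\end{equation}
Call an event \emph{typical} if it has probability $1-O(n^{-10})$.

Let $g_0,\dots,g_T\in\R^d$ and $Z\in\R^{n\times d}$ have independent standard Gaussian entries, and put $h_t=(g_{t-1}-g_t)/\sqrt2$. Each row independently receives each label $t\in\{1,\dots,T\}$ with probability $\beta$, and is otherwise unlabeled. \emph{Link $t$} is the set of rows with label $t$. Its indicator vector is $u_t$, and $u_{T+1}=0$. Define
\[
A=Z+s\sum_{t=1}^Tu_th_t^\top .
\]
The instance consists of the rows of $A$ with right-hand side $0$, and one more row $ng_0^\top$ with right-hand side $n$. It has rank $d$ almost surely. We give $g_0$ to the algorithm, so only products with $A$ matter.

\begin{lemma}\label{lem:geom}
Typically, every $2$-approximation $\hat x$ satisfies $|g_T^\top\hat x|>\sqrt\zeta\,\norm{\hat x}$.
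\end{lemma}
\begin{proof}
All estimates in this proof are typical events. The shortest $x$ with $g_t^\top x=1$ for all $t$ has $\norm x^2\lesssim T/d$. It is independent of $Z$ and satisfies $Ax=Zx$. So the optimal $p$-norm is at most $n^{1/p}\nu$, where $\nu=O(\sqrt{TL/d})$.

Let $\hat x$ have residual norm at most $2n^{1/p}\nu$. The unlabeled rows have least singular value at least $\sqrt n/4$, so $\norm{\hat x}\le8\nu$. The extra row gives $|g_0^\top\hat x-1|\le2\nu$. Suppose that $|g_T^\top\hat x|\le\sqrt\zeta\norm{\hat x}$. Since $\nu^2\zeta\lesssim Tk/d$ is small, it follows that $\sum_th_t^\top\hat x=(g_0-g_T)^\top\hat x/\sqrt2\ge1/2$.

Every link has between $K/2$ and $2K$ rows. Let $\bar a_t$ and $\bar z_t$ be the averages of the rows of $A$ and $Z$ over link $t$. Then $h_t=\sqrt k(\bar a_t-\bar z_t)$ and $\norm{\sum_t\bar z_t}^2\lesssim Td/K$. By H\"older's inequality,
\[
\sum_th_t^\top\hat x\lesssim\frac{\sqrt k}{K}(TK)^{1-1/p}n^{1/p}\nu+\nu\sqrt{\frac{kTd}{K}}
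\lesssim(T\beta)^{-1/p}\sqrt{\frac{T^3kL}{d}}+\frac1{\sqrt{C_4}} .
\]
Up to a factor depending only on $C_1,C_2,C_3$, the first term is at most $(dR/Q^3)^{1/p}Q^2L^4/\sqrt d\le c_0$. So the right side is below $1/2$, a contradiction.
\end{proof}

\subsection{The query process}

By fixing its randomness, we may assume that the algorithm is deterministic. We may also assume that its right queries are orthonormal, that its left queries are orthonormal, and that it makes $q$ right queries whose span contains its output. At any time, $X$ and $Y$ denote the spans of the right and left queries so far.

We process a right query $x$ in two steps. First we add all numbers $g_t^\top x$ to the transcript, and then we return $Ax$. The $j$th right query is \emph{bad} if, with this query included in $X$, we have $\norm{\Pi_Xg_t}^2>\zeta$ for some $t\ge jW$. We end the process after the first step of a bad query. \emph{Run $j$} is this process, stopped after the first step of the $j$th right query if it has not already ended. Our goal is to show that bad queries are unlikely.

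We will condition on the labels and on all of the hidden vectors except for one standard Gaussian vector $h$. After subtracting its known part, $A$ then becomes
\[
B=Z+vh^\top
\]
for a known $v\in\R^n$. Between queries, put
\[
\lambda=\sqrt{1+\norm{\Pi_Yv}^2},\qquad M=\lambda^{-2}\,\Pi_{X^\perp}B^\top\Pi_Yv .
\]
By Gaussian conditioning, $\Pi_{X^\perp}h$ has law $N(M,\lambda^{-2}\Pi_{X^\perp})$ given the transcript, and $\Pi_{Y^\perp}Z\Pi_{X^\perp}$ is an independent standard Gaussian block. Adaptivity does not affect this, because each query is a function of the known data and earlier observations. The new information in each step therefore has the following law:
\begin{align}
\text{left query }y:\quad&\Pi_{X^\perp}B^\top y\sim N\big((y^\top v)M,\ (1+(y^\top v)^2/\lambda^2)\Pi_{X^\perp}\big),\label{eq:L}\\
\text{first step for }x:\quad&h^\top x\sim N(M^\top x,\ \lambda^{-2}),\label{eq:H}\\
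\text{second step for }x:\quad&\Pi_{Y^\perp}Bx\sim N\big((h^\top x)\Pi_{Y^\perp}v,\ \Pi_{Y^\perp}\big).\label{eq:R}
\end{align}

\begin{lemma}\label{lem:typical}
Suppose that $\norm v^2\le n$. Typically $\norm h^2\le2d$, every right query has $|h^\top x-M^\top x|\lesssim\sqrt L$, and between queries we always have
\[
\norm{\Pi_YZ\Pi_{X^\perp}}^2\le9R,\qquad
\norm{\Pi_{X^\perp}Z^\top\Pi_Yw}^2\lesssim dL\big(\norm{\Pi_Yw}^2+1/n\big)\quad\text{for }w\in\{v,e_1,\dots,e_n\}.
\]
\end{lemma}
\begin{proof}
The first two claims follow from Gaussian tails and \eqref{eq:H}. For the others, condition on $h$ as well. When the left query $y_l$ is made, $\Pi_{X^\perp}Z^\top y_l$ is a fresh standard Gaussian vector in $X^\perp$. Add an independent component in $X$ to obtain a standard Gaussian vector $\xi_l\in\R^d$. The $\xi_l$ are independent, and since $X^\perp$ only shrinks,
\[
\Pi_YZ\Pi_{X^\perp}=\sum_ly_l\xi_l^\top\Pi_{X^\perp}
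\]
at all later times. An $R\times d$ Gaussian matrix typically has norm at most $3\sqrt R$. Each coordinate of $\sum_l(y_l^\top w)\xi_l$ is a martingale with conditionally Gaussian increments and variance process $\norm{\Pi_Yw}^2$. The last claim follows from the exponential martingale inequality, with a union bound over coordinates, vectors $w$, and dyadic variance levels between $1/n$ and $n$.
\end{proof}

\subsection{Adding one row to a link}

Fix a run $j$ and a link $t\ge(j-1)W+2$. For every link $t'$, let
\[
\mu_{t'}=s^2\norm{\Pi_Yu_{t'}}^2
\]
at the end of the run. This measures how much the left products reveal about $h_{t'}$.

Take $h=h_t$, and condition on $g_{t-1}+g_t$ and on the remaining vectors $g_{t'}$, which include $g_0$. Then
\[
v=s\big(u_t-\tfrac12u_{t-1}-\tfrac12u_{t+1}\big).
\]
At the end of the run, define
\begin{equation}\label{eq:m}
m=\norm{\Pi_Yv}^2+d^{-1/2}\le\tfrac32(\mu_{t-1}+\mu_t+\mu_{t+1})+d^{-1/2}.
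\end{equation}
The right queries that reach their second step in run $j$ are not bad and have index at most $j-1$. Summing over them therefore gives
\begin{equation}\label{eq:overlap}
\sum_x(h^\top x)^2\le2\zeta .
\end{equation}

Let $\omega$ consist of the conditioned vectors and the transcript of run $j$. For a labeling $U$ in which row $i$ is unlabeled, let $U^i$ be the labeling that adds $i$ to link $t$. This changes $v$ to $v'=v+se_i$, and does not change the known part of $A$. Let $\cD_i(U,\omega)$ be the discrepancy between the laws of the transcript under $U$ and $U^i$.

Take $\gamma=50L$ in Lemma~\ref{lem:change}, so that $\kappa=\Theta(L^{-2})$. Under either of the labelings $U$ and $U^i$, call row $i$ \emph{exposed} if $\cD_i(U,\omega)>\kappa$. The next lemma is the core of the proof.

\begin{lemma}\label{lem:count}
Typically, the number of exposed unlabeled rows is $O(L^3dRm/k)$.
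\end{lemma}
\begin{proof}
Assume the conclusions of Lemma~\ref{lem:typical}, and fix an unlabeled row $i$. Let
\[
\varepsilon^2=\varepsilon_i^2=s^2\big(\norm{\Pi_Ye_i}^2+1/n\big)\le1,
\]
evaluated at the end of the run. At an intermediate time, let $\lambda'$ and $M'$ be defined from the same observations with $v'$ in place of $v$. Then $|\lambda'-\lambda|\le\varepsilon$, so $\lambda/2\le\lambda'\le2\lambda$. We have
\[
M'-M=\frac{s}{\lambda'^2}\,\Pi_{X^\perp}B^\top\Pi_Ye_i+\Big(\frac{\lambda^2}{\lambda'^2}-1\Big)M .
\]
Substituting $B=Z+vh^\top$ and using Lemma~\ref{lem:typical} gives
\[
\norm M\lesssim\sqrt{dL}\min\{1,\sqrt m\},\qquad s\norm{\Pi_{X^\perp}B^\top\Pi_Ye_i}\lesssim\varepsilon\lambda\sqrt{dL}.
\]
Since $|\lambda^2/\lambda'^2-1|\lesssim\varepsilon/\lambda$, it follows that for every unit vector $x\perp X$,
\begin{equation}\label{eq:MM}
\norm{M'-M}\lesssim\varepsilon\sqrt{dL},\qquad
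\lambda|(M'-M)^\top x|\lesssim s|(\Pi_YBx)_i|+\varepsilon|M^\top x| .
\end{equation}
We now bound the three kinds of terms in $\cD_i$.

\textbf{Left queries.} Put $a=y^\top v$ and $\eta=sy_i$. Over the run, $\sum a^2\le m$ and $\sum\eta^2\le\varepsilon^2$. In \eqref{eq:L} the standard deviations are at least one, and the means differ by at most
\[
|\eta|\norm{M'}+|a|\norm{M'-M}\lesssim\sqrt{dL}\,\big(|\eta|(\sqrt m+\varepsilon)+|a|\varepsilon\big).
\]
The standard deviations are the values of $\sqrt{1+z^2}$ at $z=a/\lambda$ and $z=(a+\eta)/\lambda'$. These points differ by at most $|\eta|+|a|\varepsilon$, and the derivative between them is at most $\min\{1,|a|+|\eta|\}$ in magnitude. So the standard deviations differ by at most $\varepsilon(2|a|+|\eta|)$. In total, left queries contribute $O(dL\varepsilon^2(m+\varepsilon^2))$.

\textbf{First steps.} By \eqref{eq:H} and \eqref{eq:MM}, a query $x$ contributes
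\[
O\big(s^2(\Pi_YBx)_i^2+\varepsilon^2(M^\top x)^2+\varepsilon^2\big).
\]
By \eqref{eq:overlap} and Lemma~\ref{lem:typical}, the sum of $1+(M^\top x)^2$ over all but the last query is $O(\zeta+qL)=O(\sqrt d)=O(dm)$. For the last query it is $O(dLm)$.

\textbf{Second steps.} By \eqref{eq:R} and \eqref{eq:overlap}, these contribute at most $2\zeta/k$. This is at most $\kappa/2$ when $C_2$ is large.

Altogether,
\[
\cD_i\le\frac\kappa2+O\Big(dL\varepsilon_i^2(m+\varepsilon_i^2)+s^2\sum_x(\Pi_YBx)_i^2\Big),
\]
where $Y$ in the sum is taken at the time of the query $x$.

Now $\sum_i\varepsilon_i^2\le2R/k$. So at most $2\sqrt dR/k\le2dRm/k$ rows have $\varepsilon_i^2>d^{-1/2}$, and all other rows have $\varepsilon_i^2\le m$. Lemma~\ref{lem:typical} also gives $\sum_x\norm{\Pi_YBx}^2\lesssim qR+dm\lesssim dRm$. Summed over these other rows, the $O(\cdot)$ terms total $O(LdRm/k)$. An exposed row accounts for at least $\kappa/2$ of this sum, which proves the lemma.
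\end{proof}

We transfer this bound to the rows of the link. Let $N$ be the number of exposed rows in link $t$.

\begin{lemma}\label{lem:transfer}
We have $\E N\le\frac{k}{100}\E m$. Moreover, for any functions $F_i(U,\omega)$ with values in $[0,n]$,
\begin{equation}\label{eq:transfer}
\E\sum_{\substack{i\text{ in link }t\\ \text{not exposed}}}F_i(U,\omega)\ \le\ 3\beta\,\E\sum_{i\text{ unlabeled}}F_i(U^i,\omega)+n^{-20}.
\end{equation}
\end{lemma}
\begin{proof}
The labeling $U^i$ is $\beta/(1-T\beta)$ times as likely as $U$, and $e/(1-T\beta)\le3$. Fix $i$, $U$ and the conditioned vectors, and apply Lemma~\ref{lem:change} to $F_i(U^i,\omega)\mathbf 1\{\cD_i\le\kappa\}/n$. Averaging and summing over $i$ gives \eqref{eq:transfer}, since $e^{-\gamma}\le n^{-25}$.

The same argument for $\mathbf 1\{\cD_i>\kappa\}$ bounds $\E N$ by $n^{-20}$ plus $3\beta$ times the expected number of exposed unlabeled rows. By Lemma~\ref{lem:count} and $m\ge d^{-1/2}$, this is $O(k\,\E m/C_3)$.
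\end{proof}

\subsection{Decay along the chain}

We can now show that left products reveal little about links far ahead.

\begin{lemma}\label{lem:decay}
In run $j$, every link $t\ge jW$ satisfies
\[
\Pr[N\ge1]\le k/\sqrt d,\qquad\Pr[\mu_t>d^{-1/2}]\le8k/\sqrt d .
\]
\end{lemma}
\begin{proof}
Let $a_t=\E\mu_t$. First take any $t\ge(j-1)W+2$, and write $u=u_t$. Then
\[
k\mu_t=\norm{\Pi_Yu}^2=\sum_{i\text{ in link }t}(\Pi_Yu)_i .
\]
The exposed rows contribute at most $\sqrt N\norm{\Pi_Yu}\le N+k\mu_t/4$. For the other rows, apply \eqref{eq:transfer} to $F_i=|(\Pi_Yu)_i|$. With $\omega$ fixed, adding $i$ to the link increases $F_i$ by at most $\norm{\Pi_Ye_i}^2$, and these numbers sum to at most $R$. Therefore
\begin{equation}\label{eq:hidden}
\E\sum_{\substack{i\text{ in link }t\\ \text{not exposed}}}|(\Pi_Yu)_i|\le3\beta\sqrt{nka_t}+4\beta R\le\frac{ka_t}4+9\beta K+4\beta R .
\end{equation}
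Since $\beta K\le\beta R\le k^2/d$, we get $a_t\le2\E N/k+26k/d$. Lemma~\ref{lem:transfer} and \eqref{eq:m} now give
\[
a_t\le\tfrac1{10}\max\{a_{t-1},a_t,a_{t+1}\}+\tfrac1{10}d^{-1/2}.
\]
Thus $b_t=\max_{t'\ge t}a_{t'}$ satisfies $b_t\le(b_{t-1}+d^{-1/2})/10$. Starting from $b_{(j-1)W+1}\le n$ and iterating $W-2$ times, we obtain $a_t\le d^{-1/2}$ for all $t\ge jW-1$.

Now let $t\ge jW$. Then $\E m\le6d^{-1/2}$, so the first claim follows from Lemma~\ref{lem:transfer}. By \eqref{eq:params}, $\beta K\le k^3/d^{3/2}$. The first inequality of \eqref{eq:hidden} therefore gives $\E[k\mu_t;N=0]\le7k^2/d$. The second claim follows from Markov's inequality and the first claim.
\end{proof}

It remains to show that the algorithm cannot use its sketch to aim a right query at a distant link. Let $x_1,x_2,\dots$ be the right queries of a run, and let $Y_l$ be the span of the left queries made before $x_l$.

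\begin{lemma}\label{lem:aim}
In run $j$, for each link $t\ge jW$, with probability $1-O(k/\sqrt d+1/K)$ we have $\mu_t\le d^{-1/2}$ and
\[
\sum_l\big(s\,u_t^\top\Pi_{Y_l}Zx_l\big)^2\le81q .
\]
\end{lemma}
\begin{proof}
Define
\[
w_l=\Pi_{Y_l}(Z+su_th_t^\top)x_l=\Pi_{Y_l}Ax_l-s\sum_{t'\ne t}(h_{t'}^\top x_l)\Pi_{Y_l}u_{t'} .
\]
The second expression depends only on $\omega$ and the other links. So, with $\omega$ fixed, $w_l$ is unchanged when an unlabeled row joins link $t$.

Put $f_i=s(\sum_l(w_l)_i^2)^{1/2}$, and replace the vector $f$ by zero if $\norm f^2>22qR/k$. By Lemma~\ref{lem:typical}, this replacement typically does not occur when $\mu_t\le1$. By \eqref{eq:params}, we always have $\beta^2n\norm f^2\le q$. Hence
\[
\beta\sum_if_i\le\sqrt q,\qquad\beta\sum_if_i^2\le q/K .
\]
Let $S$ be the sum of the $f_i$ over link $t$, and let $\varphi(S)=\min\{1,\max\{0,S/\sqrt q-6\}\}$. Apply \eqref{eq:transfer} to $F_i=f_i\varphi(S)$. When $N=0$, the sum on the left is $S\varphi(S)\ge6\sqrt q\,\varphi(S)$. On the right we use $\varphi(S+f_i)\le\varphi(S)+f_i/\sqrt q$. This gives
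\[
6\sqrt q\,\big(\E\varphi(S)-\Pr[N\ge1]\big)\le3\sqrt q\,\E\varphi(S)+3\sqrt q/K+n^{-20}.
\]
So $\Pr[S\ge7\sqrt q]\le\E\varphi(S)\le2\Pr[N\ge1]+2/K$.

By Lemma~\ref{lem:decay}, with the stated probability we have $\mu_t\le d^{-1/2}$, $\norm{h_t}^2\le2d$, $S\le7\sqrt q$, and no replacement. Finally,
\[
s\,u_t^\top\Pi_{Y_l}Zx_l=s\,u_t^\top w_l-s^2\norm{\Pi_{Y_l}u_t}^2\,h_t^\top x_l .
\]
As vectors indexed by $l$, the two terms on the right have norms at most $S$ and $\mu_t\norm{h_t}\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $W\le t\le T$, and consider run $j=\lfloor t/W\rfloor$. Condition on the labels and on all hidden vectors except $h=g_t$. Then $v=s(u_{t+1}-u_t)/\sqrt2$. Let $\lambda_l$ and $M_l$ be the values of $\lambda$ and $M$ just before the query $x_l$. The definition of $M$ gives
\[
\lambda_l^2M_l^\top x_l=v^\top\Pi_{Y_l}Zx_l+(\lambda_l^2-1)g_t^\top x_l,
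\]
and hence
\[
g_t^\top x_l=v^\top\Pi_{Y_l}Zx_l+\lambda_l^2\big(g_t^\top x_l-M_l^\top x_l\big).
\]
Apply Lemma~\ref{lem:aim} to link $t$, and to link $t+1$ if $t<T$. With probability $1-O(k/\sqrt d+1/K)$, the squares of the first terms sum to $O(q)$, and $\lambda_l^2\le2$ for all $l$. By Lemma~\ref{lem:typical}, each second term is then typically $O(\sqrt L)$. So at the end of run $j$ we have $\norm{\Pi_Xg_t}^2=O(qL)$, which is at most $\zeta$ when $C_1$ is large.

A query that is bad because of $g_t$ has index at most $\lfloor t/W\rfloor$, so it belongs to this run. By a union bound over $t$, the probability that any query is bad is $O(Tk/\sqrt d+T/K)\le1/10$.

If no query is bad, the process never ends early, and the output $\hat x$ lies in a space $X$ with $\norm{\Pi_Xg_T}^2\le\zeta$. Then $|g_T^\top\hat x|\le\sqrt\zeta\norm{\hat x}$. By Lemma~\ref{lem:geom}, $\hat x$ is a $2$-approximation with probability at most $1/10+O(n^{-10})\le1/3$.
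\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Instances can be padded with zero rows, so we may use any instance with at most $n$ rows.

We first show that $Q+R\ge d-1$. Let $A$ be a $d\times d$ Gaussian matrix and let $b=e_1$. The optimum is zero, so the algorithm must solve $Ax=b$ exactly. Treat its output as one more right query. The answer to a new right query has a density on an affine space of dimension at least $d-R$. For $b$ to enter $AX$, this answer must lie in the span of $b$ and the earlier answers, which has dimension at most $Q+1$. If $d-R>Q+1$, this has probability zero.

It follows that $R\ge d/2-1\ge d/4$. Put $R'=\max\{R,d\}\le4R$. If $R'\ge d^{p/2}$, we are done. Otherwise $\ln(dR')\le p\ln d$. By Theorem~\ref{thm:lower}, inequality \eqref{eq:hyp} fails for $Q$ and $R'$, so
\[
R'\ge\Big(\frac{c_0}{p^4\ln^4d}\Big)^p\frac{d^{p/2-1}}{Q^{2p-3}} .\qedhere
\]
\end{proof}

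\begin{thebibliography}{ANPW13}
\small
\bibitem[ABKS21]{ABKS21} D. Adil, B. Bullins, R. Kyng, S. Sachdeva. Almost-linear-time weighted $\ell_p$-norm solvers in slightly dense graphs via sparsification. ICALP 2021.
\bibitem[AKPS19]{AKPS19} D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. SODA 2019.
\bibitem[And17]{A17} A. Andoni. High frequency moments via max-stability. ICASSP 2017.
\bibitem[AKO11]{AKO11} A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.
\bibitem[ANPW13]{ANPW13} A. Andoni, H. L. Nguyen, Y. Polyanskiy, Y. Wu. Tight lower bound for linear sketches of moments. ICALP 2013.
\bibitem[BLM89]{BLM89} J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. Acta Math. 162, 1989.
\bibitem[BCLL18]{BCLL18} S. Bubeck, M. B. Cohen, Y. T. Lee, Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. STOC 2018.
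\bibitem[CJJ+20]{CJJ20} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS 2020.
\bibitem[CJJS24]{CJJS24} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. SODA 2024. arXiv:2311.10886.
\bibitem[CCF02]{CCF02} M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.
\bibitem[CW13]{CW13} K. L. Clarkson, D. P. Woodruff. Low rank approximation and regression in input sparsity time. STOC 2013.
\bibitem[CP15]{CP15} M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015.
\bibitem[DEM26]{DEM26} M. Derezi\'nski, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem[GPV21]{GPV21} M. Ghadiri, R. Peng, S. S. Vempala. Faster $p$-norm regression using sparsity. arXiv:2109.11537.
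\bibitem[G\"ul92]{G92} O. G\"uler. New proximal point algorithms for convex minimization. SIAM J. Optim. 2, 1992.
\bibitem[JLLS24]{JLLS24} A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying generalized linear models. STOC 2024. arXiv:2311.18145.
\bibitem[JLS22]{JLS22} A. Jambulapati, Y. P. Liu, A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. STOC 2022. arXiv:2111.01848.
\bibitem[JKSW25]{JKSW25} Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. arXiv:2509.02526.
\bibitem[KOS26]{KOS26} I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
\bibitem[KS24]{KS24} G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
\bibitem[LWW21]{LWW21} Y. Li, R. Wang, D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. SIAM J. Comput. 50, 2021.
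\bibitem[NN13]{NN13} J. Nelson, H. L. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. FOCS 2013.
\bibitem[Nem94]{N94} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity 10, 1994.
\bibitem[SER18]{SER18} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.
\bibitem[SV09]{SV09} T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. J. Fourier Anal. Appl. 15, 2009.
\bibitem[Woo14]{W14} D. P. Woodruff. Sketching as a tool for numerical linear algebra. Found. Trends Theor. Comput. Sci. 10, 2014.
\bibitem[WF26]{WF26} W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
\end{thebibliography}
\end{document}
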